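# Optimal Signal Estimation with Input Noise and Arbitrary Matrices: Self-Decomposability Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract**—In systems with input noise, approximate message passing attains the minimum mean-squared error (MMSE) when the matrix is i.i.d. Gaussian and state evolution has a unique fixed point. We determine for which sparse priors the MMSE can be approached in polynomial time for *every* matrix. For families of infinitely divisible priors with finite variance, the answer is exactly Lévy's class of self-decomposable laws. Inside this class, a constant number of linear filtering steps comes within any fixed distance of the MMSE. Outside it, we prove that no polynomial-time algorithm does so once the signal is sparse enough, assuming that noisy 3-XOR is hard. Any violation of self-decomposability suffices, and no fixed ratio of input noise to signal power removes the hardness. In particular, there are Bernoulli–Gaussian systems whose state evolution has a unique fixed point for all system ratios and measurement-noise levels, but which are intractable for general matrices.

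## I. Introduction

We study the real-valued system

$$\mathbf y=\mathbf H(\mathbf s+\mathbf e)+\mathbf n. \tag{1}$$

The signal $\mathbf s\in\mathbb R^N$ has i.i.d. entries. The input noise $\mathbf e\sim\mathcal N(0,N_T\mathbf I)$ and the measurement noise $\mathbf n\sim\mathcal N(0,N_0\mathbf I)$ are independent of it and of each other. The matrix $\mathbf H\in\mathbb R^{M\times N}$ is known and arbitrary. The error-vector magnitude is $\mathit{EVM}=N_T/\mathbb E[s_\ell^2]$.

Ghods, Jeon, Maleki, and Studer [1] introduced approximate message passing with input noise (AMPI) and gave conditions for its optimality when $\mathbf H$ is large and i.i.d. Gaussian. Channels and sensing devices are rarely of that form. We therefore ask when efficient optimal estimation is possible with no assumption on $\mathbf H$.

**Definition 1.** A prior is *tractable* at a given EVM if, for every $\varepsilon>0$, some polynomial-time algorithm maps $(\mathbf H,N_0,\mathbf y)$ to an estimate with

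$$\tfrac1N\,\mathbb E\big\|\hat{\mathbf s}-\mathbb E[\mathbf s|\mathbf y]\big\|_2^2\le\varepsilon \tag{2}$$

for all $M$, $N$, $\mathbf H$, and $N_0>0$.

The left side of (2) is the excess over the MMSE. Algorithms may be randomized and non-uniform. They receive rational $\mathbf H$ and $N_0$, and polynomially many digits of $\mathbf y$.

**Definition 2.** Let $\mu$ be an infinitely divisible law with mean zero, variance $V\in(0,\infty)$, and Lévy measure $\Lambda$. Its *sparse family* consists of the laws $\mu_\alpha$, $\alpha>0$, given by

$$\log\mathbb E[e^{i\xi s}]=\alpha\int\frac{e^{i\xi w}-1-i\xi w}{w^2}\,G(dw),\qquad G=\sigma_0^2\delta_0+w^2\Lambda(dw). \tag{3}$$

An entry with law $\mu_\alpha$ contains jumps of size $w$ at rate $\alpha\Lambda(dw)$, so a small $\alpha$ means a sparse signal [2].

**Definition 3.** The law of $s$ is *self-decomposable* if, for every $c\in(0,1)$, it equals the law of $cs$ plus some independent noise.

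This holds if and only if $\Lambda(dw)=k(w)\,dw/|w|$, with $k$ non-increasing in $|w|$ on each half-line [3, Cor. 15.11]. Hence either all members of a sparse family are self-decomposable or none is.

### A. Two Application Examples

*1) Shrinkage priors:* Student-t and normal-gamma priors are standard models of compressible signals. Their posteriors can be multimodal. Both are self-decomposable, and we show that they are tractable.

*2) Spike-and-slab priors:* The compressive sensing experiments of [1] use Bernoulli–Gaussian signals. For $\mathit{EVM}\ge1$, we show that the optimality condition of AMPI always holds. Nevertheless, sufficiently sparse Bernoulli–Gaussian priors are intractable at every EVM.

### B. Contributions

Our hardness result uses a weak form of a standard cryptographic assumption [4], [5].

**Assumption 1** (noisy 3-XOR). Fix any $p\in(0,1/2)$ and let $\mathbf t$ be uniform on $\{0,1\}^n$. Suppose we are given $\lceil n\log^4n\rceil$ independent uniform triples $(i,j,k)$, each with the bit $t_i\oplus t_j\oplus t_k$ flipped independently with probability $p$. No polynomial-time algorithm recovers $\mathbf t$ with probability at least $1/3$ for all large $n$.

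The best known efficient algorithms need about $n^{3/2}$ equations.

**Theorem 1.** *Fix a sparse family and $\mathit{EVM}>0$.*

*(a) If $\mu$ is self-decomposable, then $\mu_\alpha$ is tractable for every $\alpha$.*

*(b) If $\mu$ is not self-decomposable and Assumption 1 holds, then $\mu_\alpha$ is intractable for all sufficiently small $\alpha$.*

Part (b) is the main contribution. Its proof must extract hardness from an arbitrarily small increase of $k$, because part (a) rules out any reduction that does not use this increase.

### C. Related Results

Input noise in compressive sensing is known as noise folding [6]. For i.i.d. Gaussian matrices, the MMSE and the region where message passing attains it are known [7], [8]. Barbier *et al.* [9] found that enough input noise removes the hard region for such matrices. Bayes-optimal estimation with structured matrices is listed as an open direction in [10].

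Guarantees for non-log-concave priors usually restrict the matrix, through a spectral condition [11] or restricted isometry [12]. Chandrasekaran, Meka, and Stavropoulos [13] allow arbitrary matrices and random supports. Their prediction error is optimal up to polynomial factors. Hardness results for sparse regression include [14]–[16]. These works do not characterize the priors that admit optimal estimation for all matrices.

We use several known ideas. The algorithm combines Tweedie's formula [17] with the Stein identity for infinitely divisible laws [18]. Its averaging step follows Blackwell [19], and its recursion on modified instances is in the spirit of Weitz [20]. The reduction uses the "split and mix" technique of Ishai, Kushilevitz, Ostrovsky, and Sahai [21], which obtains secrecy from anonymity.

### D. Notation

We write $[x]_L$ for $x$ clipped to $[-L,L]$, applied entrywise to vectors. For random vectors in $\mathbb R^N$, we set $\langle\mathbf u,\mathbf v\rangle_*=\frac1N\mathbb E[\mathbf u^{\mathsf T}\mathbf v]$, with norm $\|\cdot\|_*$. Total variation is abbreviated TV. "With high probability" means with probability tending to one.

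### E. Paper Outline

Section II develops the algorithm, and Section III constructs the hard matrices. Sections IV and V treat the two applications. Section VI concludes. The longer proofs are in the appendices.

## II. An Algorithm for Arbitrary Matrices

Since $\mu_\alpha$ is self-decomposable whenever $\mu$ is, we take $\alpha=1$ in this section.

### A. Whitening and the Score

Rescale so that $N_T=1$, and let $\mathbf W=(\mathbf H\mathbf H^{\mathsf T}+N_0\mathbf I)^{-1/2}$. Then

$$\mathbf r=\mathbf W\mathbf y=\mathbf A\mathbf s+\mathbf z,\qquad \mathbf A=\mathbf W\mathbf H,\qquad \mathbf z\sim\mathcal N(0,\mathbf I).$$

Because of the input noise, $\|\mathbf A\|\le1$ for every $\mathbf H$. Let $\mathbf a_\ell$ be the columns of $\mathbf A$, let $q$ be the density of $\mathbf r$, and put $\mathbf m=\mathbb E[\mathbf s|\mathbf r]$. By Tweedie's formula, the score is

$$\mathbf g=-\mathbf A^{\mathsf T}\nabla\log q=\mathbf A^{\mathsf T}(\mathbf r-\mathbf A\mathbf m)=\mathbb E[\mathbf A^{\mathsf T}\mathbf z|\mathbf r]. \tag{4}$$

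In particular, each $g_\ell$ is 1-sub-Gaussian.

For a map $\mathbf v:\mathbb R^M\to\mathbb R^N$, define the line average $\bar v_\ell(\mathbf r,w)=\int_0^1v_\ell(\mathbf r-\theta w\mathbf a_\ell)\,d\theta$. The likelihood ratio for a shift of entry $\ell$ by $w$ is

$$\mathsf L_\ell(\mathbf r,w)=\frac{q(\mathbf r-w\mathbf a_\ell)}{q(\mathbf r)}=e^{w\bar g_\ell(\mathbf r,w)}. \tag{5}$$

It equals $\mathbb E[\exp(w\mathbf a_\ell^{\mathsf T}\mathbf z-w^2\|\mathbf a_\ell\|_2^2/2)\,|\,\mathbf r]$, so $\mathbb E\mathsf L_\ell=1$ and $\mathbb E\mathsf L_\ell^2\le e^{w^2}$. By Cauchy–Schwarz, every function $h$ satisfies

$$\mathbb E|h(\mathbf r+w\mathbf a_\ell)|\le e^{w^2/2}\big(\mathbb E\,h(\mathbf r)^2\big)^{1/2}. \tag{6}$$

### B. A Monotone Fixed-Point Equation

Fix $R>0$. Write $s_\ell$ as a sum of two independent centered parts, where the first part $s_\ell^R$ corresponds to restricting $G$ to $[-R,R]$. Let $\Theta(w,x)=(e^{wx}-1)/w$, with $\Theta(0,x)=x$, and define

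$$\mathsf F_\ell[\mathbf v](\mathbf r)=\int_{[-R,R]}\Theta\big(w,\bar v_\ell(\mathbf r,w)\big)\,G(dw).$$

**Lemma 2.** *We have $\mathsf F_\ell[\mathbf g]=\mathbb E[s_\ell^R|\mathbf r]$. If $\mu$ is self-decomposable, then every bounded measurable $\mathbf v$ satisfies*

$$\mathbb E\big[(\mathsf F_\ell[\mathbf v]-\mathsf F_\ell[\mathbf g])(v_\ell-g_\ell)\big]\ge0. \tag{7}$$

The proof is given in Appendix A. Up to truncation, the posterior mean thus solves $\mathbf m=\mathsf F[\mathbf A^{\mathsf T}(\mathbf r-\mathbf A\mathbf m)]$. Inequality (7) makes an averaged iteration converge to this solution.

### C. The Algorithm and Its Optimality

Evaluating $\mathsf F$ requires a different shift for each $\ell$. To save work, we shift many entries at once. Given an integer $n\ge2$, assign each index an independent uniform color $\chi(\ell)\in\{1,\dots,n\}$. Put $\mathbf h_c=\sum_{\chi(\ell)=c}\mathbf a_\ell$, and let $\tilde w$ be the multiple of $R/n$ nearest to $w$. For $L>1$ and $B=(1+V)Le^{LR}$, set

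$$\tilde v_\ell(\mathbf r,w)=\frac1n\sum_{i=1}^n\Big[v_\ell\big(\mathbf r-\tfrac in\tilde w\,\mathbf h_{\chi(\ell)}\big)\Big]_L,$$

$$\tilde{\mathsf F}_\ell[\mathbf v]=\int_{[-R,R]}\Theta\big(\tilde w,\tilde v_\ell(\cdot,w)\big)\,G(dw)+2B\big([v_\ell]_{L+1}-[v_\ell]_L\big).$$

The integral is a finite sum, and the whole vector needs $O(n^3)$ evaluations of $\mathbf v$.

> **Algorithm 1.** Fix $R$, $L$, $T$, integers $n_0,\dots,n_T$, a bound $F$, and finitely many real pairs $(c_i,w_i)$ with $|w_i|\le R$. For each $t$, draw one independent coloring with $n_t$ colors, to be used with $\mathbf v^t$.
>
> 1. Starting from $\mathbf u^0=0$, define the maps
> $$\mathbf v^t(\mathbf r)=\mathbf A^{\mathsf T}\big(\mathbf r-\mathbf A\mathbf u^t(\mathbf r)\big),\qquad \mathbf u^{t+1}=\frac{t\,\mathbf u^t+\tilde{\mathsf F}[\mathbf v^t]}{t+1}.$$
> 2. Evaluate them recursively and output $\hat f_\ell=\big[\sum_ic_i\exp\big(w_i\tilde v^T_\ell(\mathbf r,w_i)\big)\big]_F$.

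**Theorem 3.** *Let $\mu$ be self-decomposable, $N_T>0$, $f\in L^2(\mu)$, and $\varepsilon>0$. There are parameters, depending only on these data, such that for every $M$, $N$, $\mathbf H$, and $N_0>0$,*

$$\frac1N\sum_{\ell=1}^N\mathbb E\big(\hat f_\ell-\mathbb E[f(s_\ell)|\mathbf y]\big)^2\le\varepsilon .$$

*After whitening, the algorithm uses $O(1)$ products with $\mathbf A$ and $\mathbf A^{\mathsf T}$ and $O(M+N)$ other operations.*

The proof is given in Appendix B. All steps are Lipschitz, so finite precision suffices. Taking $f(s)=s$ gives Theorem 1(a).

## III. Hardness Without Self-Decomposability

The following result contains Theorem 1(b).

**Theorem 4.** *Suppose that $\mu$ is not self-decomposable and Assumption 1 holds. Fix $\mathit{EVM}\ge0$. There are $N_0,\alpha_0>0$ such that, for each $\alpha<\alpha_0$ and some $\varepsilon>0$, no polynomial-time algorithm satisfies (2) for the prior $\mu_\alpha$. This remains true for matrices with bounded entries and a bounded number of nonzero entries in each row and column.*

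The idea is as follows. A measurement can show the size of a jump without showing which column produced it, so jumps of similar size can be confused. A local maximum of $k$ marks a size at which confusion is more likely than at all nearby sizes. We amplify this difference until, within a fixed range of sizes, only jumps of essentially one size stay unidentified. These jumps then carry the unknowns of a 3-XOR instance.

### A. A Local Maximum in the Lévy Measure

Let $\rho$ be the image of $\Lambda$ on $(0,\infty)$ under $w\mapsto\log w$. For $\eta>0$, define

$$k_\eta(u)=\int\Big(1-\frac{|v-u|}{2\eta}\Big)_+\rho(dv).$$

**Lemma 5.** *After multiplying the signal by a nonzero constant, $0$ lies in the support of $\rho$, and there are $\eta,\zeta>0$ and $u_-,u_+\in\mathbb R$ such that $\rho(\{\pm\zeta\})=0$ and*

$$J(u)=k_\eta(u_-+u)+k_\eta(u_++u)$$

*satisfies $J(u)<J(0)$ for $0<|u|\le\zeta$.*

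*Proof.* As $\eta\to0$, the densities $k_\eta/(2\eta)$ converge vaguely to $\rho$. If all were non-increasing, then $\rho$ would have a non-increasing density. This cannot hold for both $s$ and $-s$, since $\mu$ is not self-decomposable. After a possible change of sign, some $k_\eta$ therefore fails to be non-increasing.

This function is continuous and vanishes at $+\infty$. For some $a$, its maximum over $[a,\infty)$ thus exceeds $k_\eta(a)$. Let $u_-$ and $u_+$ be the smallest and largest maximizers on $[a,\infty)$. Every $\zeta\le u_--a$ gives the stated inequality. Finally, rescaling translates $\rho$ and $u_\pm$, so we can place $0$ in the support and choose $\zeta$ to avoid point masses. ∎

### B. The Gadget

*Families and jumps.* Let $\mathbf a$ be a random column with finitely many outcomes. A *family of intensity $\theta$* contains $\lceil\theta\pi/\alpha\rceil$ copies of each outcome of probability $\pi$. By the Lévy–Itô decomposition, its contribution to $\mathbf H\mathbf s$ has three independent parts:

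- the compensated sum of $w\mathbf a$ over a Poisson process of *jumps* $w$ with intensity $\theta\Lambda$, where each jump has its own independent copy of $\mathbf a$;
- a Gaussian vector;
- a surplus of variance $O(\alpha)$, caused by the ceilings.

The *level* of a positive jump is $u=\log w$.

*Pulses.* We describe a column by a random list of *pulses*, each with a *type* and an *offset*. Every type owns $n_r$ rows. A pulse adds $e^{\text{offset}}$, rounded to a multiple of $\Delta$, to a uniformly random row of its type. In a jump of level $u$, its *height* is $u+\text{offset}$. We keep the unrounded offsets as latent marks of the jump.

*Layout.* Fix $\lambda>0$, an integer $D$, and $p\in(0,1/2)$. A gadget has $D$ *ports* and $n_c$ *cells*, and each cell has $n_l$ *locks*. All random choices below are independent unless stated otherwise.

Each cell has a *signal family* of intensity $\theta/n_c$. Its column is labeled by a uniform bit $b$ and has three kinds of pulses.

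1. At port $i$, it has $(b\oplus f_i)+2U_i$ pulses. Here $f_i$ is Bernoulli$(p)$ and $U_i$ is uniform on $\{1,\dots,K\}$. Each pulse has type $(i,\text{address})$, with address uniform on $\{1,\dots,n_a\}$, and offset uniform on $[0,\zeta/4]$. The list of all these types, encoded as a bit string of fixed length, is the *key*.
2. It has one *pilot* pulse, with offset $0$ and a type reserved for the cell.
3. In each lock, each key bit is split into $n_s$ bits, called *shares*. They are uniform subject to their XOR being that key bit. Each share occupies its own *slot* of the lock. It gives a pulse of type (cell, lock, slot, share value), with offset uniform on $[0,\eta]$.

Each lock also has two *decoy families* of intensity $1$, one for each sign $\pm$. A decoy column has one pulse in every slot of that lock, with a uniform share value. Its offsets are $-u_\pm+\tau$ plus independent uniform variables on $[0,\eta]$. Here $\tau$ is uniform on $[-\eta,\eta]$ and common to the column. The *position* of a decoy jump of level $v$ is $v-u_\pm+\tau$.

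*Carriers.* A decoy *jams* its lock for a signal jump of level $u$ if its position is within $\eta$ of $u$. The number of such decoys is Poisson with mean $J(u)$. A *carrier* is a signal jump with $|u|\le\zeta$ for which all locks of its cell are jammed. We choose $\theta$ so that the expected number of carriers is $\lambda$:

$$\theta\int_{-\zeta}^{\zeta}\big(1-e^{-J(u)}\big)^{n_l}\rho(du)=\lambda. \tag{8}$$

By Lemma 5, the measure in (8) concentrates at $0$ as $n_l\to\infty$. This is the only use of the failure of self-decomposability. As $n_c\to\infty$, the number of carriers converges to Poisson$(\lambda)$.

*Checks.* The pilot and lock rows are *private* to the gadget. A *check* joins one port from each of three gadgets by letting them share the same rows. Rows of unused ports are deleted.

### C. What the Measurements Reveal

Let $\bar b$ be the XOR of the bits of all carriers in a gadget. For a cell $c$, let $T_c=\sum_j(-1)^{b_j}s_j$, where $j$ runs over its signal columns and $b_j$ is the label of column $j$.

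Given $\lambda$, $D$, and $p$, choose

$$K,\quad n_l,\quad n_c,\quad n_a,\quad n_s,\quad n_r,\quad 1/N_0,\quad 1/\Delta,\quad 1/\alpha \tag{9}$$

in this order, each sufficiently large in terms of the earlier ones. Then the next two lemmas hold.

**Lemma 6** (parities can be read).

*(i) The private rows determine a list of cells that, with probability at least $1-p$, is the list of the carriers' cells. If $\mathcal U$ is the event that the list has a single entry $\hat c$, then $\mathbb E[1_{\mathcal U}|T_{\hat c}-(-1)^{\bar b}|]\le p$.*

*(ii) For each check, the measurements determine a bit that equals the XOR of the three values $\bar b$ with probability at least $1-(1+3\lambda)p$.*

**Lemma 7** (little else can be read). *Independently across gadgets, one can define a label, good or bad, and a random variable called the background, with the following properties.*

*(i) A gadget is bad with probability at most $e^{-\lambda}+p$. It is good and has exactly one carrier with probability at least $\lambda e^{-\lambda}-p$.*

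*(ii) The background determines the label and the private rows. For a bad gadget, it also determines all contributions to the ports. A good gadget has a distinguished carrier, called the lead. Its background determines the number of carriers, the cell and level of the lead, and all port contributions except the lead's pulses. Given this background, the lead's bit and port pulses have their original law.*

*(iii) Consider a check, and condition on the backgrounds. Let $\mathbf b'$ list the flipped bits $b\oplus f_i$ of the leads of its good gadgets. Given $\mathbf b'$, the rows of the check have law*

$$(1-p)P_{\oplus\mathbf b'}+pP'_{\mathbf b'},$$

*where $P_{\oplus\mathbf b'}$ depends on $\mathbf b'$ only through its parity.*

Both lemmas are proved in Appendix C. Appendix D derives Theorem 4 from them.

## IV. Application 1: Shrinkage Priors

The Laplace prior used in [1] generates the normal-gamma family. Its characteristic function is $(1+\xi^2)^{-\alpha}$, and $k(w)=\alpha e^{-|w|}$. For small $\alpha$, a small fraction of the entries carries most of the energy, and the prior is far from log-concave. Student-t laws are also self-decomposable [22].

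Theorem 3 therefore covers all normal-gamma priors and all Student-t priors with more than two degrees of freedom. It also covers detection. If $f$ is an indicator, then thresholding $\hat f_\ell$ at $1/2$ gives an average error probability within $2\sqrt\varepsilon$ of the individually optimal detector.

## V. Application 2: Spike-and-Slab Priors

A finite nonzero Lévy measure never has the form required for self-decomposability. The hardness result thus extends to exactly sparse signals.

**Corollary 8.** *Let $\nu$ be any law on $\mathbb R\setminus\{0\}$ with finite second moment, and fix $\mathit{EVM}\ge0$. Under Assumption 1, the prior $(1-\alpha)\delta_0+\alpha\nu$ is intractable for all sufficiently small $\alpha$.*

This includes sporadically active users that transmit from a finite constellation.

For comparison, let $\Psi(\sigma^2)$ be the MMSE of $s_\ell+e_\ell$ in Gaussian noise of variance $\sigma^2$, and let $\beta=N/M$. The optimality condition in [1] is that

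$$\sigma^2=N_0+\beta\Psi(\sigma^2) \tag{10}$$

has a unique solution.

**Lemma 9.** *For the prior $(1-\alpha)\delta_0+\alpha\mathcal N(0,1)$ and $\mathit{EVM}\ge1$, equation (10) has a unique solution for all $\alpha\in(0,1)$, $\beta>0$, and $N_0>0$.*

Both results are proved in Appendix E. Together they show that state evolution can be free of phase transitions for every Gaussian system while other matrices are hard.

## VI. Conclusion

Under the noisy 3-XOR assumption, a sparse family admits efficient optimal estimation for all matrices and all sparsity levels exactly when it is self-decomposable. The input noise level affects the constants but does not move this boundary.

The results are qualitative. The constants in Algorithm 1 are far too large for practical use, and $\alpha_0$ and $\varepsilon$ in Theorem 4 are very small. We do not classify a single prior at fixed sparsity. In particular, the input noise level at which a fully loaded QPSK system becomes tractable for every matrix is not determined here.

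## Appendix A: Proof of Lemma 2

Differentiating (3) gives

$$\mathbb E[s^Rh(s^R)]=\int_{[-R,R]}\mathbb E\,\frac{h(s^R+w)-h(s^R)}{w}\,G(dw)$$

for $h(s)=e^{i\xi s}$. Fourier inversion extends this to Schwartz functions. Apply it to the Gaussian density of $\mathbf r-\mathbf A\mathbf s$, which is Schwartz or constant as a function of $s_\ell^R$. Dividing by $q(\mathbf r)$ and using (5) yields

$$\mathbb E[s_\ell^R|\mathbf r]=\int_{[-R,R]}\frac{\mathsf L_\ell(\mathbf r,w)-1}{w}\,G(dw)=\mathsf F_\ell[\mathbf g].$$

For (7), put $d=v_\ell-g_\ell$. The point mass of $G$ at zero contributes $\sigma_0^2\,\mathbb Ed^2\ge0$. The rest of the left side is

$$\int_{-R}^R\!\int q(\mathbf r-w\mathbf a_\ell)\Big(e^{\int_0^wd(\mathbf r-t\mathbf a_\ell)dt}-1\Big)d(\mathbf r)\,d\mathbf r\;\operatorname{sign}(w)k(w)\,dw.$$

This converges absolutely, because $\mathbf v$ is bounded, $d\in L^2$, and $\mathbb E(\mathsf L_\ell-1)^2\le e^{w^2}-1$.

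Substitute $\mathbf r\to\mathbf r+w\mathbf a_\ell$. Define $X(w)=\int_0^wd(\mathbf r+t\mathbf a_\ell)\,dt$ and $\phi=e^X-1-X\ge0$. The expression becomes

$$\mathbb E\int_{-R}^R\phi'(w)\operatorname{sign}(w)k(w)\,dw.$$

For fixed $\mathbf r$, we have $\phi(0)=0$ and $\phi'(w)=O(|w|)$. Since $k$ is non-increasing, $\{w\in(0,R]:k(w)>x\}$ is an interval with endpoints $0$ and $w_x$. Therefore

$$\int_0^R\phi'(w)k(w)\,dw=\int_0^\infty\phi(w_x)\,dx\ge0.$$

The negative half-line is handled in the same way. ∎

## Appendix B: Proof of Theorem 3

Fix $\delta\in(0,1)$ and put $\mathbf m^R=\mathsf F[\mathbf g]$. Choose $R$ with $G(\{|w|>R\})\le\delta^2$, so that $\|\mathbf m-\mathbf m^R\|_*\le\delta$. All choices below are uniform in $\mathbf A$.

### A. Clipping

Let $\mathsf P[\mathbf v]=\mathsf F[[\mathbf v]_L]+2B([\mathbf v]_{L+1}-[\mathbf v]_L)$. The entries of $\mathsf F[[\mathbf v]_L]$ are bounded by $B$. Dropping the index $\ell$, we have

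$$(\mathsf P-m^R)(v-g)=(\mathsf F[[\mathbf v]_L]-m^R)([v]_L-g)+\Xi,$$

$$\Xi=(\mathsf F[[\mathbf v]_L]-m^R)(v-[v]_L)+2B([v]_{L+1}-[v]_L)(v-g).$$

The first term has non-negative mean by Lemma 2.

Suppose that $|g|\le L-1$ and $|m^R|\le B$. With $h=|v-[v]_L|$, we get

$$\Xi\ge-2Bh+2B\min(h,1)(1+h)\ge0.$$

Otherwise, $|\Xi|\le Y(|v-g|+|g|)$, where $Y=4B\,1_{\{|g|>L-1\}}+4|m^R|\,1_{\{|m^R|>B\}}$.

The variable $g$ is sub-Gaussian, $B$ grows only exponentially in $L$, and $\mathbb E(m^R)^4\le\mathbb E(s^R)^4<\infty$. Hence $\mathbb EY^2\le\delta^2$ for large $L$, and

$$\langle\mathsf P[\mathbf v]-\mathbf m^R,\mathbf v-\mathbf g\rangle_*\ge-\delta\big(\|\mathbf v-\mathbf g\|_*+1\big). \tag{11}$$

We also take $L$ large enough that $\|[\mathbf g]_L-\mathbf g\|_*\le\delta$.

### B. Simultaneous Shifts

Let $\mathbf v$ be $\kappa$-Lipschitz and independent of the coloring. For $|\tau|\le R$, put

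$$E_\ell(\mathbf r)=\big[v_\ell\big(\mathbf r-\tau(\mathbf h_{\chi(\ell)}-\mathbf a_\ell)\big)\big]_L-[v_\ell(\mathbf r)]_L.$$

The vector $\mathbf h_{\chi(\ell)}-\mathbf a_\ell$ has the law of $\mathbf h_1$ given $\chi(\ell)\ne1$, an event of probability at least $1/2$. Since $\mathbb E\|\mathbf h_1\|_2^2\le N/n$,

$$\|\mathbf E\|_*^2\le\tfrac2N\,\mathbb E\|\mathbf v(\mathbf r-\tau\mathbf h_1)-\mathbf v(\mathbf r)\|_2^2\le2\kappa^2R^2/n.$$

The error from shifting by $\tau\mathbf h_{\chi(\ell)}$ instead of $\tau\mathbf a_\ell$ is $E_\ell(\mathbf r-\tau\mathbf a_\ell)$. By (6) and $|E_\ell|\le2L$, its average mean square is at most $2Le^{R^2/2}\|\mathbf E\|_*$. Rounding $w$ and using a Riemann sum add at most $2\kappa R/n$ per entry.

For large $n$, the vector $\tilde{\mathbf v}(\cdot,w)$ is therefore within $\delta$ of the line average of $[\mathbf v]_L$ in $\|\cdot\|_*$, for all $|w|\le R$. Since $\Theta$ is smooth, we can also ensure $\|\tilde{\mathsf F}[\mathbf v]-\mathsf P[\mathbf v]\|_*\le\delta$.

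For every coloring, $\tilde{\mathsf F}[\mathbf v]$ is Lipschitz with a constant depending only on $\kappa,n,L,R,V$. We can thus choose $n_0,n_1,\dots$ successively so that both bounds hold at every step. These choices, and hence the size of the recursion, do not depend on the matrix or its dimensions.

### C. Convergence

Let $e_t=\|\mathbf A(\mathbf u^t-\mathbf m)\|_*$, again normalized by $N$. By (4), $\mathbf v^t-\mathbf g=-\mathbf A^{\mathsf T}\mathbf A(\mathbf u^t-\mathbf m)$, so $\|\mathbf v^t-\mathbf g\|_*\le e_t$. Applying (11) conditionally on the earlier colorings gives

$$\langle\tilde{\mathsf F}[\mathbf v^t]-\mathbf m,\mathbf v^t-\mathbf g\rangle_*\ge-\delta(3e_t+1).$$

Put $C_0=3B+\sqrt V$. Expanding the square in the update yields

$$(t+1)^2e_{t+1}^2\le t^2e_t^2+2t\delta(3e_t+1)+C_0^2\le t(t+1)e_t^2+11t\delta+C_0^2.$$

Divide by $t+1$ and sum over $t$. This gives $e_T^2\le11\delta+C_0^2(1+\log T)/T$, which is at most $12\delta$ for large $T$. By (5) and (6), for $|w|\le R$,

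$$\frac1N\sum_\ell\mathbb E\big|w\tilde v_\ell^T(\mathbf r,w)-\log\mathsf L_\ell(\mathbf r,w)\big|\le|w|e^{w^2/2}\big(\sqrt{12\delta}+2\delta\big). \tag{12}$$

### D. The Output

By truncation, we may assume $|f|\le F$. The law $\mu$ has a density $\varphi$ [3, Thm. 27.13], and its characteristic function has no zeros. By Wiener's Tauberian theorem, the translates of $\varphi$ span a dense subspace of $L^1(\mathbb R)$. Given $\varepsilon_1>0$, choose $(c_i,w_i)$ with

$$\Big\|f\varphi-\sum_ic_i\varphi(\cdot-w_i)\Big\|_{L^1}\le\varepsilon_1 .$$

For any $h$ with $|h|\le1$, put $\psi(x)=\mathbb E[h(\mathbf r)|s_\ell=x]$. Then $\mathbb E[hf(s_\ell)]=\int\psi f\varphi$ and $\mathbb E[h\,\mathsf L_\ell(\cdot,w)]=\int\psi\,\varphi(\cdot-w)$. Taking the supremum over $h$ gives

$$\mathbb E\Big|\mathbb E[f(s_\ell)|\mathbf r]-\sum_ic_i\mathsf L_\ell(\mathbf r,w_i)\Big|\le\varepsilon_1 .$$

Now let $\delta\to0$ with the pairs fixed and $R\ge\max_i|w_i|$. For a uniformly random $\ell$, (12) and $\mathbb E\mathsf L_\ell=1$ show that $\exp(w_i\tilde v_\ell^T)-\mathsf L_\ell\to0$ in probability, uniformly in $\mathbf A$. The output is clipped to $[-F,F]$, so its average squared error is at most $2F\varepsilon_1+o(1)$. ∎

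## Appendix C: Proofs of Lemmas 6 and 7

We call a quantity *negligible* if it can be made arbitrarily small by choosing the parameters in the order (9).

### A. Proof of Lemma 6

*Reading exact pulses.* Suppose first that we see the type and exact height of every pulse of height at least $-\zeta$. Consider a pilot of height $u\in[-\zeta,\zeta]$. Call a lock of its cell *open* if every slot contains exactly one pulse with height in $[u,u+\eta]$. These pulses then belong to the pilot's jump, so an open lock reveals its key. List the cells of the pilots that have no open lock.

Call a signal jump *near* if its level satisfies $|u|\le\zeta+\eta$. As $n_c\to\infty$, with high probability no cell contains two near jumps. In that case, every unjammed lock is open. A jammed lock is open with probability tending to zero as $n_s\to\infty$. The list is therefore correct outside an event $\mathcal F$, whose probability can be made arbitrarily small after $\theta$ has been fixed.

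At a check, count the pulses with height in $[-\zeta/4,\zeta/2]$ whose type does not appear in a revealed key of the three gadgets. Every pulse in this range comes from a jump with $|u|\le\zeta/2$. That jump is a carrier or has a revealed key.

Outside a negligible event, all carriers have $|u|<\zeta/4$, and all port pulses of jumps with $|u|\le\zeta$ have distinct addresses. The count is then the total number of carrier pulses at this check. Its parity is the required bit unless some flip $f_i$ occurred, which has probability at most $3\lambda p$.

*Reading actual rows.* Apply the same rules, treating a positive measurement $y$ as a pulse of height $\log y$. We show that this changes the outcome with negligible probability.

Fix a small $w_0>0$, so that jumps with $|w|\le w_0$ have no pulses of height at least $-\zeta$. The other jumps are finite in number. As $n_r\to\infty$, their pulses occupy distinct rows with high probability, and their compensator is $O(1/n_r)$ per row.

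Let $\mathbf Z$ collect the compensated small jumps, the Gaussian part, and the input noise. It is independent of the large jumps, and each entry has variance $O(1/n_r)$. Summing the fourth cumulants over the $O(n_r)$ rows involved gives

$$\mathbb E\sum_iZ_i^4\le C_1w_0^2+O(1/n_r),$$

where $C_1$ does not depend on $w_0$ or $n_r$.

Take $w_0$ small, then $n_r$ large, and then $N_0,\Delta,\alpha$ small. Outside a negligible event, all unoccupied rows lie below $e^{-\zeta}$, and all occupied rows are arbitrarily close to their pulse values. The reading rules make finitely many comparisons. These are almost surely strict, because $\rho(\{\pm\zeta\})=0$ and all offsets other than the pilots' have densities.

Thus both readings agree outside a negligible event. We add a disagreement on the private rows to $\mathcal F$. This proves (ii) and the first claim of (i).

*The linear form.* We have $\sum_c\mathbb ET_c^2=\theta V+O(\alpha)$. By Cauchy–Schwarz, $\mathcal F$ makes a negligible contribution to the expectation in (i).

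On $\mathcal U\setminus\mathcal F$, we have $T_{\hat c}=(-1)^{\bar b}e^u+T'_{\hat c}$. Here $u$ is the level of the carrier, and $T'_c$ is $T_c$ with the near jumps removed. The variable $T'_c$ is independent of the near jumps and the decoys. Its second moment is at most $\theta V/n_c+O(\alpha)$. Finally, the expected sum of $|e^u-1|$ over all carriers is negligible, since (8) concentrates at zero. This proves (i). ∎

### B. Proof of Lemma 7

We use an elementary fact: if $j$ laws are pairwise within TV distance $d$, then their minimum has mass at least $1-jd$.

*The locks.* If the gadget has a carrier, choose one uniformly as the lead, and choose one jamming decoy in each lock of its cell. Condition on everything in the gadget except the following:

- the lead's bit, port pulses, and lock pulses;
- the shares, individual offsets, and rows of the chosen decoys;
- the measurement noise.

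The conditioning includes all levels and positions. The private rows now depend on the lead's bit and port pulses only through its key.

Consider one key bit in one lock, and ignore rounding. The heights of the lead and of the decoy are uniform on two intervals of length $\eta$, which overlap in a fraction $\kappa>0$. Call a slot *ambiguous* if both heights lie in the overlap and the two shares differ. Slots are ambiguous independently, each with probability $\kappa^2/2$.

Exchange the two pulses in the first ambiguous slot. This is an involution that preserves the uniform measure on shares and heights. It leaves the set of pulses unchanged and flips the XOR of the lead's shares. The laws of the pulses for the two values of the key bit are therefore within TV distance $(1-\kappa^2/2)^{n_s}$.

Sum this bound over all locks and key bits. Rounding moves the rows by $O(\Delta)$, so after adding the measurement noise it costs $O(\Delta/\sqrt{N_0})$ in TV. The number of keys is fixed before $n_s$. By dominated convergence, the laws of the private rows for all keys have a common part whose missing mass has negligible expectation.

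Generate the private rows by first tossing a coin that selects this common part. The coin is independent of the key. Declare the gadget good if it has a lead, the lead's level satisfies $|u|\le\zeta/K^2$, and the common part is selected.

For a good gadget, the background consists of the conditioning, the coin, and the private rows. For a bad gadget, it consists of everything. This proves (ii). Part (i) follows from the concentration of (8) and the Poisson limit.

*The checks.* Given $\mathbf b'$, the leads send $\sum_vb'_v+2\sum_vU_v$ pulses to the check. If two vectors $\mathbf b'$ have equal parity, their sums differ by $0$ or $2$. The corresponding counts are then within TV distance $1/K$.

Without rounding, moving all lead levels to zero costs at most $3(2K+1)\cdot4/K^2$ in TV. After this move the pulses are i.i.d., so their law depends only on their count. Rounding again costs $O(\Delta/\sqrt{N_0})$.

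The at most four laws of each parity therefore have a common part of mass at least $1-p$. Taking $P_{\oplus\mathbf b'}$ to be their normalized minimum proves (iii). ∎

## Appendix D: Proof of Theorem 4

### A. Proof Outline and Parameters

We join $n$ gadgets by random checks and show that the posterior mean reveals many lead bits. We then generate the measurements from a 3-XOR instance, so that these bits reveal $\mathbf t$.

Set $\lambda=200$, $C=4000$, $\delta=e^{-\lambda}$, and $p=\delta^3$. Draw a Poisson process on $\{1,\dots,n\}^3$ with intensity $C/n^2$ per triple. Drop every triple that has a repeated entry or an entry of degree above $D$. Choose the constant $D$ so that, for large $n$, at most $pCn$ triples are dropped in expectation.

Each remaining triple becomes a check, using a fresh port of each of its gadgets. This defines $\mathbf H$. Each gadget has a constant number $N_1$ of columns, and $\mathbf H$ has the boundedness properties stated in the theorem.

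Suppose that an algorithm satisfies (2) with $\varepsilon=\delta/(4N_1^2)$.

### B. The Estimate Reveals Lead Bits

Consider a set of $\omega n\ge\delta n$ indices. The number of triples with an odd number of entries in this set is Poisson, with mean

$$Cn\,\frac{1-(1-2\omega)^3}{2}\ge\frac{C\omega n}{2}.$$

It falls below $C\omega n/4$ with probability at most $e^{-C\omega n/16}$. There are at most $e^{(1+\lambda)\omega n}$ sets of this size, and $C/16>1+\lambda$. With high probability, every set of at least $\delta n$ indices thus has at least $C\delta n/4$ such triples.

Let $\mathbf b^*$ minimize the number of disagreements with the bits of Lemma 6(ii). We use $\mathbf b^*$ only in the analysis. The number of triples on which $\mathbf b^*\oplus\bar{\mathbf b}$ has odd parity is at most twice the number of wrong bits, plus the number of dropped triples. Its mean is at most $(3+6\lambda)pCn$.

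By Markov's inequality, $\mathbf b^*$ has $\delta n$ or more errors with probability at most $4(3+6\lambda)p/\delta+o(1)\le\delta$. Its expected fraction of errors is therefore at most $2\delta$.

Let $\mathcal S$ be the set of good gadgets with exactly one carrier. For $v\in\mathcal S$, evaluate the form $T_c$ of the lead's cell at $\hat{\mathbf s}$, and call the result $\hat T_v$. Guess that $(-1)^{b_v}$ is the sign of $\hat T_v$. A wrong guess requires one of four events, whose probabilities we average over all $n$ gadgets.

1. The list in Lemma 6(i) is wrong. This has probability at most $p$.
2. We have $b_v^*\ne\bar b_v$. This has probability at most $2\delta$.
3. The event $\mathcal U$ holds and $|\mathbb E[T_{\hat c}|\mathbf y]-(-1)^{b_v^*}|\ge1/2$. Since $\mathcal U$, $\hat c$, and $\mathbf b^*$ are functions of the data, Jensen's and Markov's inequalities bound this probability by $2(p+4\delta)$.
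4. We have $|\hat T_v-\mathbb E[T_c|\mathbf y]|\ge1/2$. By Cauchy–Schwarz and (2), this has probability at most $4N_1^2\varepsilon=\delta$.

The expected number of wrong guesses is at most $12\delta n$. With probability at least $1/2$, there are at most $24\delta n$ of them.

### C. Generating the Measurements

We now sample the matrix, the backgrounds, and $\mathbf y$ from a 3-XOR instance with noise $p$. For a good gadget, $b_v$ denotes the lead's bit. For a bad gadget, let $b_v$ be an independent dummy bit.

*Step 1.* Sample all backgrounds. Each triple is independently *exceptional* with probability $p$, meaning that it will use the second component in Lemma 7(iii). Sample the exceptional triples. The other, *ordinary*, triples form an independent Poisson process.

Let $\mathcal L$ consist of the bad gadgets and the entries of the exceptional triples. With high probability, $|\mathcal L|\le2\delta n$.

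*Step 2.* While some unexamined triple has at least two entries in $\mathcal L$, sample its multiplicity in the ordinary process. If it is present, add its remaining entry to $\mathcal L$.

For $|\mathcal L|$ to exceed $4\delta n$, we must find $2\delta n$ present triples among at most $3(4\delta n)^2n$ examined ones. Their total Poisson mean is at most $48C\delta^2n<\delta n$. With high probability, the process therefore stops with $|\mathcal L|\le4\delta n$. The unexamined multiplicities remain independent Poisson variables.

*Step 3.* Sample the ordinary triples with exactly one entry in $\mathcal L$, and join their other two entries by an edge. This gives an Erdős–Rényi graph outside $\mathcal L$, with mean degree at most $24C\delta$. With high probability, all its components have size at most $\log n$.

Choose a root in each component and draw independent uniform bits $b_v^0$. Define, without computing them all,

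$$b_v=b_v^0\quad(v\in\mathcal L),\qquad b_v=b_v^0\oplus t_{\operatorname{root}(v)}\quad(v\notin\mathcal L).$$

The vector $\mathbf b$ is uniform and independent of the triples and backgrounds. We know its parity on every triple sampled so far, because the unknown bits cancel. For each ordinary one, add an independent flip with probability $p$.

*Step 4.* It remains to generate the ordinary triples with no entry in $\mathcal L$. From the first half of the given equations, take a Poisson sample of intensity $C\log^3n/n^2$ per triple.

Keep only equations whose three entries are roots. If their components have sizes $\ell_1,\ell_2,\ell_3$, keep the equation with probability $(1-p)\ell_1\ell_2\ell_3/\log^3n$. Replace each root by a uniform member of its component, and add the corresponding bits $b_v^0$ to the equation. By Poisson thinning, this produces the missing triples with the correct law. Each comes with an independently flipped parity of $\mathbf b$.

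*Step 5.* Form $\mathbf H$. The private rows are part of the backgrounds, and a check with no good gadget needs only fresh measurement noise.

For an exceptional check, all three bits are known. Sample the flips and draw from $P'_{\mathbf b'}$. For an ordinary check with $j\ge1$ good gadgets, remove the known dummy bits from its noisy parity and add $j-1$ further flips. The result has the law of $\oplus\mathbf b'$, so we can draw from $P_{\oplus\mathbf b'}$.

By Lemma 7, the matrix, the backgrounds, $\mathbf b$, and $\mathbf y$ have the same joint law as in the true system, up to $o(1)$ in TV.

Each real-valued draw concerns a vector of fixed dimension and finite variance. Apart from known translations, the check laws depend only on the lead levels, and they are Lipschitz in those levels in TV. Lemma 7 also holds if half of the measurement noise is held back and added at the end. Polynomial-size tables with $O(\log n)$ digits then implement all draws with a further TV error of $o(1)$.

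### D. Recovering the Secret

Run the algorithm on the generated system. Let $\mathcal S'$ consist of the members of $\mathcal S\setminus\mathcal L$ that are isolated in the graph of Step 3. The set $\mathcal S'$ is known to us.

With high probability, $|\mathcal S\setminus\mathcal L|\ge(\lambda-5)\delta n$. Given $\mathcal L$, the graph is independent of $\mathcal S$. Hence $|\mathcal S'|\ge100\delta n$ with high probability.

For $v\in\mathcal S'$, our guess of $b_v$ gives a guess $\hat t_v$ of $t_v=b_v\oplus b_v^0$. With probability at least $1/2-o(1)$, more than three quarters of these guesses are correct.

For each index $i$, the unused half of the instance contains $\Omega(\log^4n)$ equations $(i,j,k)$ with $j,k\in\mathcal S'$, with high probability. Adding $\hat t_j\oplus\hat t_k$ to such an equation gives $t_i$ with probability at least $\frac12+\frac18(1-2p)$. These votes are independent. Majority voting therefore recovers every $t_i$ with high probability, which contradicts Assumption 1. ∎

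## Appendix E: Proofs of Corollary 8 and Lemma 9

### A. Proof of Corollary 8

Use the construction for $\Lambda=\nu$, and subtract the known mean of the signal. The number of jumps belonging to each column outcome is now binomial instead of Poisson.

Fix a bound $n'$ on the total number of jumps in a gadget. On the finitely many count vectors within this bound, the ratio of binomial to Poisson probabilities tends to one as $\alpha\to0$. The law of the gadget's jumps therefore dominates $1-o(1)$ times the Poisson law restricted to at most $n'$ jumps. This restriction concerns only the background.

Declare the gadget bad, and its reading failed, whenever this component is not selected. Taking $n'$ large and then $\alpha$ small makes that event negligible. The sum $\sum_c\mathbb ET_c^2$ stays bounded. Lemmas 6 and 7 thus remain valid, and Appendix D applies. ∎

### B. Proof of Lemma 9

Let $\mathcal E(\gamma)$ be the MMSE of $s$ in Gaussian noise of variance $1/\gamma$. With $Z\sim\mathcal N(0,1)$, direct calculation gives

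$$\mathcal E=\alpha-\frac{\alpha\gamma}{1+\gamma}\mathbb E[Z^2\pi],\qquad \log\frac{\pi}{1-\pi}=\log\frac{\alpha}{(1-\alpha)\sqrt{1+\gamma}}+\frac{\gamma Z^2}{2}.$$

We have $\gamma\,\partial_\gamma\pi\le\frac Z2\partial_Z\pi$. Writing $\phi$ for the standard normal density,

$$-\gamma\mathcal E'\le\frac\alpha4+\alpha\int_0^\infty z^3\phi(z)\,\partial_z\pi\,dz\le\frac\alpha4+\alpha\max_zz^3\phi(z)<\frac{3\alpha}4.$$

Put $\gamma=1/(N_T+\sigma^2)$. Tweedie's formula gives

$$1-\Psi(\sigma^2)/\sigma^2=(1-\gamma N_T)(1-\gamma\mathcal E).$$

Since $\mathcal E\le\alpha\le N_T$, the derivative of the right side in $\gamma$ is at most $-(1-\gamma N_T)(N_T+\mathcal E+\gamma\mathcal E')\le0$. Thus $\Psi(\sigma^2)/\sigma^2$ is non-increasing in $\sigma^2$.

Equation (10) can be written as $1=N_0/\sigma^2+\beta\Psi(\sigma^2)/\sigma^2$. Its right side decreases strictly and continuously from infinity to zero, so there is exactly one solution. ∎
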